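# Perfect diffusion is $\mathsf{TC}^0$ – One round of score evaluations suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of Liu's theorem that a diffusion language model with an exact $\mathsf{TC}^0$ score-network solves only $\mathsf{TC}^0$ problems. The original proof combines a convergence theorem for diffusion samplers with derandomization. We use neither. Summing the score along a grid recovers the output density up to a common factor, and three layers of threshold gates then select the most likely token. The original statement leaves the size of the weights and the endpoint of sampling implicit. We prove it under either usual convention: polynomially bounded weights, or arbitrary weights with early stopping. We also show that the statement is false if no such convention is imposed.

## I. Introduction

A diffusion model generates a sample by calling one network many times in succession, so it looks like a sequential computer. Liu [Liu25] showed that this appearance can mislead. If the network has constant depth and computes the score exactly, then a next-token problem that the model solves with a constant margin is already solved by constant-depth threshold circuits.

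Liu's proof simulates the sampler. It uses the $O(d/T)$ convergence theorem of Li and Yan [LY24] to reduce sampling to a constant number of steps, then removes the randomness following Hajnal et al. [HMP+93]. Most of the difficulty lies in the convergence theorem, whose proof tracks the discretization error through the whole reverse process.

The result was later restated, with an allowance for score error, by Liu et al. [LPKB25]. Diaz Chao et al. [DPLB26, Proposition 4.1] found a short argument for the special case in which the data distribution is a point mass: one evaluation of the score reveals the point. Their argument is the closest to ours in spirit, but it does not apply to general distributions.

In this paper, we treat general distributions without running a sampler. The score is the gradient of the log-density, so its line integrals give density ratios. This is a familiar identity. Remy et al. [Rem+22, Appendix A] and Sjöberg et al. [SLO+23] use it for Metropolis–Hastings corrections, and Chen et al. [CCDR26] use it for rejection sampling. Our observation is that density ratios suffice to find the most likely token, and that all the necessary ratios can be computed at once. The proof needs only Markov's inequality and calculus.

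## II. Setup

We work in the framework of [Liu25] and make its numerical conventions explicit.

### A. Diffusion modeling

Let $\rho_0$ be a distribution on $\mathbb R^d$. The dimension $d$ is a constant, as it is in [Liu25], where a step count of order $d^2$ must not grow with the input length.

For a **noise schedule** $\beta$, the forward process at time $t$ has the distribution $\rho_t$ of

$$
x_t=\alpha_t x_0+\sigma_t\xi,\qquad \alpha_t=e^{-\frac12\int_0^t\beta},\qquad \sigma_t^2=1-\alpha_t^2, \tag{1}
$$

where $x_0\sim\rho_0$ and $\xi\sim\mathcal N(0,I_d)$ are independent. The **score function** is $\nabla\ln\rho_t$.

**Score-matching with Langevin dynamics (SMLD)** runs this process backwards, from noise down to a **readout time** $\tau\ge0$. With the exact score, in the limit of infinite time and infinitely many steps, its output has distribution $\rho_\tau$ [And82]. This is what "infinite-time SMLD" means below. Reading out at a fixed time with $\sigma_\tau>0$, however small, is called **early stopping**.

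### B. Circuit complexity

Write $[P]$ for the truth value of $P$. A **threshold gate** maps bits $u_i$ to $[\sum_i c_iu_i\ge c]$, for real numbers $c_i,c$. The class $\mathsf{TC}^0$ consists of the problems solved by constant-depth, polynomial-size circuits of such gates. As in [Liu25], the circuits are non-uniform, so anything that depends only on the input length may be hard-wired. Using only majority gates gives the same class [GK98].

### C. Language modeling

Fix a finite alphabet $\Sigma$ and a partition of $\mathbb R^d$ into measurable regions $V_b$, one for each token $b\in\Sigma$. A **prefix language modeling problem** assigns a correct next token to each prefix $w\in\Sigma^n$.

Each prefix has its own initial distribution $\rho_0(\cdot\mid w)$. The problem is **solved with constant probability bound** if there is an $\epsilon\in(0,1)$ such that every prefix $w$, with correct token $a$, satisfies

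$$
\rho_\tau(V_a\mid w)>\rho_\tau(V_b\mid w)+\epsilon\qquad\text{for all } b\ne a. \tag{2}
$$

A **$\mathsf{TC}^0$ family of score-networks** is a family $f_n(x,t\mid w)$ whose forward pass is in $\mathsf{TC}^0$. We need this only at logarithmic precision, in the following sense. Fix a time $t$, a bounded set, and a power of two $\delta\ge1/\mathsf{poly}(n)$. For each $x\in\delta\mathbb Z^d$ in that set, some threshold circuit maps $w$ to a vector in $\delta\mathbb Z^d$ that is within $\delta$ of $f_n(x,t\mid w)$ in each coordinate. The output is written in two's complement. The depth is $O(1)$ and the size is $\mathsf{poly}(n)$, uniformly in $x$.

The family is **tame** if, on each bounded set, $f_n(\cdot,0\mid w)$ has magnitude and Lipschitz constant at most $\mathsf{poly}(n)$, uniformly in $w$. Feedforward networks of constant depth and polynomial width, with polynomially bounded weights and a fixed Lipschitz activation, are automatically tame, since each layer increases both quantities only polynomially. Polynomially bounded weights are the classical setting for simulating real-valued networks in $\mathsf{TC}^0$ [MSS91].

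## III. Main theorem

**Theorem.** Let a $\mathsf{TC}^0$ family of score-networks compute exactly, for each prefix $w$, the score function of an initial distribution $\rho_0(\cdot\mid w)$ with $\mathbb E\|x_0\|\le1$. Adopt either of the following conventions:

- **(A)** The readout is at $\tau=0$, and the networks are tame and exact at that time too.
- **(B)** The readout uses early stopping, with no further condition on the networks.

If infinite-time SMLD solves a prefix language modeling problem with constant probability bound, then that problem belongs to $\mathsf{TC}^0$.

**Proof.** We estimate the probabilities of all tokens, up to a common factor, and output the largest. Fix a prefix $w$ of length $n$, with correct token $a$. Let $p$ be the density of $\rho_\tau(\cdot\mid w)$, and let $s=\nabla\ln p=f_n(\cdot,\tau\mid w)$.

*Restricting to a cube.* By (1), $\mathbb E\|x_\tau\|\le1+\sqrt d$. Put $R=\lceil2(1+\sqrt d)/\epsilon\rceil$ and $Q=[-R,R)^d$. By Markov's inequality, the mass outside $Q$ is at most $\epsilon/2$. So by (2), the masses $m_b=\int_{V_b\cap Q}p$ satisfy

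$$
m_a>m_b+\epsilon/2\ge e^{2\gamma}m_b\quad(b\ne a),\qquad\text{where }\gamma=\tfrac12\ln(1+\epsilon/2). \tag{3}
$$

On $Q$, the score is bounded by $K$ and is $K$-Lipschitz, for some $K\le\mathsf{poly}(n)$ independent of $w$. Under (A), this is tameness. Under (B), we have $p(x)=\mathbb E\,\varphi(x-\alpha_\tau x_0)$ for a fixed Gaussian density $\varphi$, so $\nabla p$ and $\nabla^2p$ are bounded by constants. Since $\|x_0\|\le2$ with probability at least $1/2$, the density $p$ is also bounded below on $Q$ by a positive constant. Hence $s=\nabla p/p$ and $\nabla s=\nabla^2p/p-ss^\top$ are bounded on $Q$ by a constant $K$.

*Summing the score.* Let $\delta$ be the largest power of two with $2dR(K+1)\delta\le\gamma$. Divide $Q$ into the cells $C_z=z+[0,\delta)^d$, for $z\in\delta\mathbb Z^d\cap Q$. Let $\tilde s(z)$ be the rounded output of the forward pass at $(z,\tau)$.

For each $z$, fix a shortest grid path $0=y_0,y_1,\dots,y_k=z$. It stays in $Q$ and has length $k\delta\le dR$. Define

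$$
h(z)=\sum_{j<k}\tilde s(y_j)\cdot(y_{j+1}-y_j),\qquad W_b=\sum_z \operatorname{vol}(V_b\cap C_z)\,e^{h(z)}.
$$

By the mean value theorem, the $j$-th term of $h(z)$ differs from $\ln p(y_{j+1})-\ln p(y_j)$ by at most $(K+1)\delta^2$. Also, $\ln p$ varies by at most $K\sqrt d\,\delta$ within a cell. Telescoping gives, for every $x\in C_z$,

$$
|\ln p(x)-\ln p(0)-h(z)|\le dR(K+1)\delta+K\sqrt d\,\delta\le\gamma .
$$

Exponentiate, integrate over $V_b\cap C_z$, and sum over $z$. This gives $e^{-\gamma}m_b\le p(0)W_b\le e^{\gamma}m_b$ for every token $b$. By (3), $W_a>W_b$ for all $b\ne a$.

*Building the circuit.* Run the $(2R/\delta)^d\le\mathsf{poly}(n)$ forward passes in parallel. Each $h(z)$ is a fixed linear function of their output bits. It is a multiple of $\delta^2$ of magnitude at most $dR(K+1)$, so it has only polynomially many possible values $v$. Summing over these values,

$$
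e^{h(z)}=\sum_v e^v\Big([h(z)\ge v]-[h(z)\ge v+\delta^2]\Big). \tag{4}
$$

One layer of threshold gates computes all the brackets in (4). Each $W_b$ is a linear combination of these bits, with coefficients independent of $w$. So a second layer computes all the comparisons $[W_b\ge W_{b'}]$. A third layer takes, for each $b$, the AND of these comparisons over $b'$. The only output gate that fires is the one for $a$. $\blacksquare$

**Comment.** Identity (4) is the standard device for computing symmetric functions with threshold gates; see [HMP+93]. The regions enter only through hard-wired volumes, so the circuit never has to decide which region contains a point.

Under (B), the grid has constant size. The circuit therefore calls the network $O(1)$ times, all in parallel and at one noise level. The proof uses only that $\tilde s$ is within $\delta$ of the true score on this grid, so it also tolerates a sufficiently small constant pointwise error in the network.

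**Comment.** Convention (B) covers every case in which the total variation estimate of the original proof is valid.

For exact scores and bounded first moment, [LY24, Theorem 1] states that the $T$-step sampler is within total variation distance $\epsilon'=cd(\log T)^3/T$ of $\rho_\tau$. Here $\sigma_\tau^2=T^{-c_0}$, and $c,c_0$ are constants. For constant $T$, this is early stopping.

The proof in [Liu25] quotes this as a bound on the distance to the limiting sample. If that sample is taken to be $\rho_0$, the bound can fail, as it does for a point mass. Suppose it does hold for a given family, and that $\rho_0$ has margin $\epsilon$. Choose $T$ with $\epsilon'\le\epsilon/8$. Then $\rho_0$ and $\rho_\tau$ are within $\epsilon/4$ of each other for every prefix. So $\rho_\tau$ has margin $\epsilon/2$, and (B) applies.

## IV. Arbitrary-language construction

The theorem leaves out one reading of the original statement, in which the readout is at $\tau=0$ and the networks are unrestricted. We show that this reading is false.

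Let $L\subseteq\{0,1\}^*$ be any language, and let the correct token after $w$ be $[w\in L]$. Take $d=1$. For each $n$, divide $[2^{-n-2},2^{-n-1})$ into $2^n$ equal half-open intervals $I_w$, indexed by $w\in\{0,1\}^n$ in lexicographic order. All these intervals are disjoint, and the midpoint $c(w)$ of $I_w$ is an affine function of the $n$ bits of $w$. Put

$$
V_1=\bigcup_{w\in L}I_w,\qquad V_0=\mathbb R\setminus V_1,\qquad \rho_0(\cdot\mid w)=\mathcal N\big(c(w),\eta_n^2\big),
$$

where $\eta_n=4^{-n-2}$ is a quarter of the length of $I_w$.

The first moment is at most $1/2+\eta_n<1$. A sample lies in $I_w$ with probability above $0.95$, so (2) holds at $\tau=0$ with $\epsilon=0.9$. The exact score, for all $t\ge0$, is

$$
f_n(x,t\mid w)=\frac{\alpha_t\,c(w)-x}{\alpha_t^2\eta_n^2+\sigma_t^2}.
$$

For hard-wired $x$ and $t$, this is an affine function of the bits of $w$, with coefficients of magnitude $2^{O(n)}$. The forward pass is thus an iterated addition of $O(n)$-bit numbers, which is in $\mathsf{TC}^0$. Yet $L$ was arbitrary, and by counting circuits, some languages lie outside $\mathsf{TC}^0$. $\blacksquare$

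**Comment.** Requiring simple regions does not by itself repair this reading. Let $V_1=(0,\infty)$, and let $\rho_0(\cdot\mid w)$ be the point mass at $\pm2^{-2^n}$, with the positive sign exactly when $w\in L$. Whenever $\sigma_t>0$, the score is within $2^{-2^n}/\sigma_t^2$ of $-x/\sigma_t^2$. So for large $n$, a forward pass can ignore $w$ altogether, even at polynomially many bits of precision. The readout at time zero still decides $L$.

## V. Future work

Our grid has size exponential in $d$, whereas the original simulation has depth polynomial in $d$. Both give $\mathsf{TC}^0$ for constant $d$, and neither does when $d$ grows polynomially with $n$. Kou and Wang [KW26] show that sampling from scores that are accurate only in mean square can require $\widetilde\Omega(d^{1/3})$ adaptive rounds. It would be interesting to know how many rounds are needed to find the most likely token from exact scores in high dimension.

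## VI. Conclusion

An exact score determines the output density up to normalization, and normalization does not affect which token is most likely. In constant dimension, that token can be found by one round of score evaluations followed by weighted sums. The $\mathsf{TC}^0$ limitation of perfect diffusion therefore follows without any analysis of how fast a sampler converges.
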